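\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sint}{\mathcal{S}_{\rm int}}
\newcommand{\SPr}{\mathcal{S}_{\rm Pr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\su}{\mathsf{s}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\ze}{\mathsf{0}}
\newcommand{\pv}[1]{\langle #1\rangle}
\newcommand{\lst}[1]{\llbracket #1\rrbracket}
\newcommand{\nd}{\mathit{node}}
\newcommand{\tm}{\mathit{tm}}
\newcommand{\Idx}{\mathit{Idx}}
\newcommand{\Acc}{\mathit{Acc}}

\title{On the Impossibility of Minimizing Constraint-Complete Tree Automata
for Ground Instances of Integer Constrained Terms}
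\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ground instances of a finite set $T$ of linear constrained terms are
recognized by a deterministic, complete, and constraint-complete constrained
tree automaton. Let $\mu(T)$ be the least number of states of such an
automaton. This paper shows that no construction approaches $\mu(T)$. Over the
integers with successor, predecessor, and order, and also over Presburger
arithmetic, with one binary uninterpreted symbol, no algorithm always returns
a constraint-complete automaton with $o(\mu(T)^{4/3})$ states, even if the
output may be nondeterministic. In the same setting, inaccessible states and
unused rules can be avoided altogether, and a deterministic and complete
automaton with the fewest states is computable once constraint-completeness
is not required.
\end{abstract}

%------------------------------------------------------------------------------
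\section{Introduction}

A \emph{constrained tree automaton} (CTA) is a bottom-up tree automaton whose
rules test the values of interpretable subterms. It is
\emph{constraint-complete} if the states on the left-hand side of each rule
guarantee that the tested subterms exist and are interpretable~\cite{CTA}. With
a view to inductive theorem proving, Nishida, Sakai, and Nakano~\cite{NSN}
proposed a construction of a deterministic, complete, and constraint-complete
CTA for the set $G(T)$ of ground instances of a finite set $T$ of linear
constrained terms. Since these automata are to be combined by products, they
aimed at few superfluous states, and they left the detection of the remaining
ones as future work. The ideal improvement would reach the least possible
number $\mu(T)$ of states. Effective minimization is available for ordinary
tree automata~\cite{TATA}, for symbolic tree automata~\cite{DV}, and for
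semilinear automata over the integers~\cite{BL}. Moreover, the undecidability of
emptiness for general CTAs is no obstacle here. The input is $T$, membership in
$G(T)$ is settled near the root, and related coverage problems for constrained
patterns are decidable~\cite{NKN}.

This paper shows that the ideal cannot even be approximated. We work with one
binary uninterpreted symbol, and with either the integer structure
of~\cite[Example~2]{NSN} or Presburger arithmetic. From a counter machine and
$n\ge2$, we construct a set $T$ such that $\mu(T)\le20n^3$ if the machine halts,
while otherwise every constraint-complete CTA for $G(T)$, deterministic or not,
has at least $2n^4$ states. Hence no algorithm achieves $o(\mu(T)^{4/3})$ states
(in Section~\ref{sec:encoding}). The cause is constraint-completeness: without
it, a smallest deterministic and complete CTA is computable. Inaccessible
states are not the cause, since they can be avoided entirely (in
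Section~\ref{sec:positive}). We know of no earlier result on minimizing CTAs for
the sets $G(T)$.

The starting point is a known idea: one can arrange that a definable invariant
exists exactly when a machine halts. It is used by Monniaux~\cite{Mon} and
Shoham~\cite{Sho} for program invariants, and by Barcel\'o, Figueira, and
Morvan~\cite{BFM} for regular colorings of automatic graphs. We amplify this
alternative into a gap of one color against $n$ colors (in
Section~\ref{sec:coloring}), and then turn colors into states. The amplification
uses a cubical Sperner lemma (cf.~\cite{Kuhn}), which we derive from the
Poincar\'e--Miranda theorem. Chase, Moran, and Yehudayoff~\cite{CMY} use that
theorem in a similar way to bound the sizes of lists in learning theory.

%------------------------------------------------------------------------------
\section{Preliminaries}

This section fixes the setting, following~\cite{CTA,NSN}, and states the
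classical results that we need. We write $[a,b]$ for $\{a,\ldots,b\}\subseteq\Z$.

The only uninterpreted symbol is the binary symbol $\ff$. We consider two
structures with universe $\Z$:
\begin{itemize}
\item $\Sint$ has the signature $\cG=\{\ze,\su,\pr\}$ (zero, successor,
predecessor) and the predicates $=,\ne,\le,<$, and
\item $\SPr$ has in addition the symbol $+$ in $\cG$, and a predicate for
congruence modulo each positive integer.
\end{itemize}
Unless one of them is named, every statement is made for both. A
\emph{constraint} is a quantifier-free formula. A subset of $\Z^d$ is
\emph{definable} if a first-order formula defines it, and a map into a finite
set is definable if its fibers are. In both structures, a first-order formula
can be effectively converted into an equivalent constraint, so sentences are
decidable. For $\SPr$ see~\cite{Cooper}. For $\Sint$, a variable is eliminated
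from a conjunction of bounds by comparing each of its lower bounds with each of
its upper bounds.

A ground term is \emph{interpretable} if it does not contain $\ff$, in which
case it has an integer \emph{value}. A position $\pi$ is \emph{interpretable in
$t$} if the subterm $t|_\pi$ exists and is interpretable. The \emph{numeral}
$\bar c$ is $\su^c(\ze)$ for $c\ge0$ and $\pr^{-c}(\ze)$ for $c<0$. We write
$\Omega_K$ for the complete binary $\ff$-tree whose leaves are $\ze$ and have
depth $K+1$. No position of length at most $K$ is interpretable in $\Omega_K$.

Constraints of automata have a variable $\pv\pi$ for each position $\pi$. An
atom holds for a ground term $t$ if all its positions are interpretable in $t$
and their values satisfy it. Connectives have their classical meaning.

\begin{definition}[\cite{CTA,NSN}]
A \emph{CTA} $\cA$ consists of a finite set of states, a subset of final
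states, and finitely many rules $f(q_1,\ldots,q_a)\xrightarrow{\phi}q$ with
$f\in\cG\cup\{\ff\}$. A term $t=f(t_1,\ldots,t_a)$ \emph{reaches} $q$ if, for
some such rule, each $t_i$ reaches $q_i$ and $\phi$ holds for $t$. The terms
reaching a final state form $L(\cA)$. The CTA is \emph{deterministic}
(\emph{complete}) if each ground term reaches at most (at least) one state. It
is \emph{constraint-complete} if, for each rule as above and all
$t_1,\ldots,t_a$ reaching $q_1,\ldots,q_a$, every position occurring in $\phi$
is interpretable in $f(t_1,\ldots,t_a)$.
\end{definition}

\begin{definition}
A \emph{constrained term} $t_{[\phi]}$ consists of a linear term $t$ and a
constraint $\phi$ on variables of $t$. Its \emph{ground instances} are the
ground terms $t\theta$ such that $\theta$ maps the variables of $\phi$ to
interpretable terms whose values satisfy $\phi$. For a finite set $T$ of
constrained terms, $G(T)$ is the set of their ground instances, and $\mu(T)$ is
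the least number of states of a deterministic, complete, and
constraint-complete CTA recognizing $G(T)$.
\end{definition}

\begin{example}
Over $\Sint$, let $T=\{\ff(\ff(x,y),z)_{[y\le z]}\}$. A ground term is in $G(T)$
iff $\pv{1.2}\le\pv2$ holds for it. Testing this atom at every step gives a
deterministic and complete CTA with two states. It is not constraint-complete,
because it also performs the test on $\ff(\ze,\ze)$.
\end{example}

We use three classical results.
\begin{itemize}
\item It is undecidable whether a deterministic two-counter machine halts from
its initial configuration $\gamma_0=(1,0,0)$~\cite{Minsky}. Here a configuration
$(\iota,a,b)$ consists of an instruction number $\iota\ge1$ and counters
$a,b\ge0$. A step $\gamma\vdash\gamma'$ changes each counter by at most one, and
the machine halts if it arrives at a configuration with no successor.
\item Tur\'an's theorem~\cite{AS}: a graph with $V\ge1$ vertices and at most $E$
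edges has an independent set of size at least $V^2/(V+2E)$.
\item The Poincar\'e--Miranda theorem~\cite{Kulpa}: let $F_1,\ldots,F_m$ be
continuous real functions on the real cube $0\le y_1,\ldots,y_m\le L$. If each
$F_i$ is nonpositive on the face $y_i=0$ and nonnegative on the face $y_i=L$,
then they have a common zero.
\end{itemize}

%------------------------------------------------------------------------------
\section{Minimizing without Constraint-Completeness}
\label{sec:positive}

This section shows which improvements are possible. Fix a finite set $T$ of
constrained terms, and let $H\ge1$ exceed the length of every position of a
term in $T$.

\begin{definition}
The \emph{pattern} of a ground term $t$ is obtained by replacing each subterm at
depth $H$ by $\square$ if it is interpretable and by $\blacksquare$ otherwise.
The \emph{description} of $t$ is its pattern together with the values at the
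occurrences of $\square$. The \emph{view} of $t$ maps each position in
$\{1,2\}^*$ of length at most $H$ to its value if it is interpretable in $t$,
and to $\bot$ otherwise. The \emph{bit} of $t$ is $1$ if $t\in G(T)$ and $0$
otherwise.
\end{definition}

There are finitely many patterns, and each occurs with all choices of values.
Quantification over descriptions is therefore first-order. The view and the bit
of a term are effectively definable functions of its description. The
description of $f(t_1,\ldots,t_a)$ is an effectively definable function of those
of $t_1,\ldots,t_a$. In particular, emptiness and inclusion of sets of the form
$G(T)$ are decidable. The second part of the next theorem is a Myhill--Nerode
argument, carried out separately for each view.

\begin{theorem}\label{th:positive}
Over $\Sint$ and over $\SPr$, one can compute from $T$
\begin{enumerate}
\item a deterministic, complete, and constraint-complete CTA for $G(T)$ in which
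every state is reached and every rule is used by some ground term, and
\item a deterministic and complete CTA for $G(T)$ having the fewest states among
all deterministic and complete CTAs for $G(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let the state of a term be the pair of its pattern and its bit. The patterns
of the arguments determine the new pattern. The new bit is given by a constraint
on the $\square$-positions of the new pattern, which are interpretable. Whether
some term reaches a given state, or uses a given rule, is a sentence about
descriptions. We decide these sentences and delete what is not needed.

(2) Write $t\approx t'$ if $C[t]$ and $C[t']$ have the same bit for every
context $C$. This is a congruence, and terms with the same description are
equivalent. If $t$ and $t'$ have the same view, then either they have the same
value or neither is interpretable. Hence $C[t]$ and $C[t']$ have the same
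description whenever the hole has depth at least $H$. On terms with the same
view, $\approx$ is thus an effectively definable relation between descriptions:
we go through the finitely many shorter paths to the hole, and quantify over
the descriptions of the subterms beside the path.

For $b\in\{0,1\}$, let $\alpha_b$ be the maximum, over all views, of the number
of $\approx$-classes that have bit $b$ and contain a term with that view. A view
and a pattern determine a description, so $\alpha_b$ is at most the number of
patterns and is computable. We show that the minimum is $\alpha_0+\alpha_1$.

Let $\cA$ be a deterministic and complete CTA for $G(T)$ whose constraints use
positions of length at most $K$. Normalize a term by replacing each subterm at
depth $H$ by the numeral of its value if it is interpretable, and by $\Omega_K$
otherwise. This preserves its description. Two normalized terms $t,t'$ with the
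same view have the same interpretable positions of length at most $K$, with the
same values. If they reach the same state, then so do $C[t]$ and $C[t']$, by
induction on $C$, and hence $t\approx t'$. Therefore $\cA$ has at least
$\alpha_1$ final and $\alpha_0$ non-final states.

Conversely, order the patterns linearly. Given $t$, list the classes that have
the bit of $t$ and contain a term with the view of $t$, in the order of the
least pattern of such a term. Let the state of $t$ be its bit together with the
rank of its class in this list. There are $\alpha_0+\alpha_1$ states, and the
state is an effectively definable function of the description. For a fixed
view, the state and the class determine each other.

To find the state of $f(t_1,\ldots,t_a)$, take for each $t_i$ the description
with the least pattern that has the same view and state as $t_i$. Combine these
descriptions under $f$ and take the state of the result. The replacement changes
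neither the view nor the class of the whole term, so this state is correct. For
given states of the arguments, it is a definable function of their views. A
constraint can read these views, using $\neg(\pv\pi=\pv\pi)$ to test for $\bot$.
Quantifier elimination now gives the rules.
\end{proof}

%------------------------------------------------------------------------------
\section{Coloring Products of Computation Graphs}
\label{sec:coloring}

This section associates a graph with a two-counter machine $M$. The graph has
two kinds of terminals. If $M$ halts, a definable set separates them. Otherwise,
they are connected except for one jump that a given formula cannot notice, and
this can be arranged in many copies of the graph at once.

\begin{lemma}\label{lem:graph}
From $M$ one can compute constraints defining a directed graph on $\Z^5$ and two
disjoint sets of nodes, the \emph{left} and the \emph{right terminals}, with the
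following properties.
\begin{enumerate}
\item If $M$ halts, then some definable set $X$ of nodes contains all left
terminals and no right terminal, and no edge enters or leaves $X$.
\item Suppose that $M$ does not halt. Let $m\ge1$, and let $\chi$ be a definable
map from $(\Z^5)^m$ to a finite set. Then there are $h\ge0$ and sequences of
nodes $x_i^0,\ldots,x_i^{2h+1}$, for $i\in[1,m]$, such that
\begin{itemize}
\item $x_i^0$ is a left terminal and $x_i^{2h+1}$ is a right terminal,
\item for $j\ne h$, an edge joins $x_i^j$ and $x_i^{j+1}$ in some direction, and
\item $\chi(x_1^{j_1},\ldots,x_m^{j_m})$ never changes when an index $j_i=h$ is
replaced by $h+1$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_0\vdash\gamma_1\vdash\cdots$ be the run of $M$.

\emph{The case of $\Sint$.} Put
$\nd(o,t,(\iota,a,b))=(o,\,o+t,\,o+\iota,\,o+a,\,o+b)$. The edges are
\[
 \nd(o,t,\gamma)\to\nd(o,t+2,\gamma')
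 \qquad(o\in\Z,\ t\ge0,\ \gamma\vdash\gamma').
\]
The left terminals are the nodes $\nd(o,0,\gamma_0)$, and the right terminals
are the nodes $\nd(o,1,\gamma_0)$. These conditions only compare entries up to
additive constants, so they are constraints of $\Sint$. If $M$ halts at
$\gamma_h$, take
\[
 X=\{\nd(o,2j,\gamma)\mid o\in\Z,\ j\in[0,h],\ \gamma\vdash^{h-j}\gamma_h\}.
\]
Only finitely many pairs $(j,\gamma)$ occur, so $X$ is definable. No edge leaves
$X$, because $M$ is deterministic and $\gamma_h$ has no successor. No edge
enters $X$, because edges require $t\ge0$.

Suppose that $M$ does not halt. For some $K$, the fibers of $\chi$ are Boolean
combinations of atoms $y\le y'+a$ and $y\le a$ with $|a|\le K$. Let $h$ exceed
both $K$ and all instruction numbers, and put $o_i=i(2h+K+2)$. For $j\in[0,h]$,
define
\[
 x_i^j=\nd(o_i,2j,\gamma_j),\qquad x_i^{2h+1-j}=\nd(o_i,2j+1,\gamma_j).
\]
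All entries in the $i$-th sequence lie in $[o_i,o_i+2h+1]$. The nodes $x_i^h$
and $x_i^{h+1}$ differ only in the second entry, which is $o_i+2h$ or
$o_i+2h+1$. These two consecutive numbers are at distance more than $K$ from
$0$, from the other entries of the node, and from all entries in the other
sequences. So no atom changes its truth value.

\emph{The case of $\SPr$.} For $\sigma=\pm1$, put
$\nd(t,y,\sigma,(\iota,a,b))=(t,y,\sigma\iota,a,b)$. The edges are
\[
 \nd(t,y,\sigma,\gamma)\to\nd(t+1,\,2y+\delta,\,(-1)^\delta\sigma,\,\gamma')
 \qquad(t\ge0,\ \delta\in\{0,1\},\ \gamma\vdash\gamma').
\]
The left terminal is $\nd(0,0,1,\gamma_0)$ and the right terminal is
$\nd(0,0,-1,\gamma_0)$. For $y\ge0$, let the Thue--Morse sign $\tm(y)$ be $1$ if
$y$ has an even number of ones in binary, and $-1$ otherwise. If $M$ halts at
$\gamma_h$, take the finite set
\[
 X=\{\nd(j,y,\tm(y),\gamma)\mid j\in[0,h],\ 0\le y<2^j,\
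 \gamma\vdash^{h-j}\gamma_h\}.
\]
No edge enters or leaves it, for the reasons above and because
$\tm(2y+\delta)=(-1)^\delta\tm(y)$.

Suppose that $M$ does not halt. The fibers of $\chi$ are Boolean combinations of
some number $C$ of linear inequalities, and of congruences whose moduli divide
some $\kappa\ge1$. We may assume that $\tm(\kappa)=-1$. Indeed, if $a$ is odd
and $2^a>\kappa$, then
$(2^a-1)\kappa=(\kappa-1)2^a+\bigl((2^a-1)-(\kappa-1)\bigr)$ has exactly $a$
ones. Fix $\lambda$ with $2^\lambda>\kappa$. For $h\ge\lambda$, choose
$y_1,\ldots,y_m$ independently and uniformly among the multiples of $2^\lambda$
in $[0,2^h-1]$. Then $y_i+\kappa<2^h$ and $\tm(y_i+\kappa)=-\tm(y_i)$. Following
the binary digits of $y_i$ from the left terminal, and those of $y_i+\kappa$
from the right terminal, we get paths of length $h$ that end in
\[
 x_i^h=\nd(h,y_i,\tm(y_i),\gamma_h)\quad\text{and}\quad
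 x_i^{h+1}=\nd(h,y_i+\kappa,\tm(y_i),\gamma_h).
\]
The $i$-th sequence is the first path followed by the reverse of the second.

Replacing $x_i^h$ by $x_i^{h+1}$ preserves all congruences. Fix an inequality,
the index $i$, the indices $j_{i'}$ for $i'\ne i$, and the numbers $y_{i'}$ for
$i'\ne i$. For each of the two possible signs $\tm(y_i)$, the values of $y_i$
for which the replacement changes the truth of the inequality lie among $\kappa$
consecutive integers. At most one of these is a multiple of $2^\lambda$. Hence
the probability that some replacement changes some inequality is at most
$2Cm(2h+2)^{m-1}2^{\lambda-h}$, which is less than $1$ for large $h$.
\end{proof}

Next, we color a power of this graph. From now on, $n\ge2$ and $m=n-1$.

\begin{definition}
A \emph{point} is an $m$-tuple $v=(v_1,\ldots,v_m)$ of nodes. A \emph{cell} is a
tuple $e=((x_1,x_1'),\ldots,(x_m,x_m'))$ in which each pair is an edge or has
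equal components. The points $v$ with $v_i\in\{x_i,x_i'\}$ for all $i$ are the
\emph{corners} of $e$. The \emph{colors} are $0,\ldots,m$.
\begin{itemize}
\item A color $i\ge1$ is \emph{allowed} at $v$ unless $v_i$ is a left terminal.
\item The color $0$ is \emph{allowed} at $v$ unless some $v_i$ is a right
terminal.
\end{itemize}
A \emph{coloring} assigns to every point a color that is allowed at it.
\end{definition}

Every point has an allowed color, since $i$ is allowed when $v_i$ is a right
terminal.

\begin{lemma}\label{lem:color}
If $M$ halts, then some definable coloring is constant on the corners of each
cell. If $M$ does not halt, then every definable coloring takes all $n$ colors
on the corners of some cell.
\end{lemma}

\begin{proof}
If $M$ halts, take $X$ from Lemma~\ref{lem:graph}. Color $v$ by the least $i$
with $v_i\notin X$, and by $0$ if there is none. This color is allowed, and it
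is the same for all corners of a cell.

Otherwise, apply Lemma~\ref{lem:graph} to a definable coloring $\chi$. Give the
grid point $(j_1,\ldots,j_m)\in[0,2h+1]^m$ the color
$\chi(x_1^{j_1},\ldots,x_m^{j_m})$. Extend the indicator function of color $i$
multilinearly on each unit cube to a continuous function $\omega_i$. Then
$\omega_i\ge0$ and $\sum_i\omega_i=1$. For $i\ge1$, the function $\omega_i$
vanishes on the face $j_i=0$, and $\omega_0$ vanishes on the face $j_i=2h+1$.
The Poincar\'e--Miranda theorem, applied to $F_i=\omega_i-\omega_0$, gives a
place where all $\omega_i$ equal $1/n$. A unit cube containing it has vertices
of all colors. Shrink each side of this cube of the form $\{h,h+1\}$ to $\{h\}$.
No color is lost, and the remaining vertices correspond to the corners of a
cell.
\end{proof}

%------------------------------------------------------------------------------
\section{Encoding Colorings by Constrained Terms}
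\label{sec:encoding}

This section turns the gap of Lemma~\ref{lem:color} into a gap in the number of
states. We first describe the idea.
\begin{description}
\item[The task] A term carries an integer $c$ in a \emph{header}, and the root
must compare $c$ with another integer. The header also contains a point $v$.
\item[The cost of reading] A constraint-complete CTA can read only at positions
that its state guarantees. The depth of the header varies so widely that a small
CTA cannot keep track of it all the way to the root.
\item[The copies] For each color $i$ allowed at $v$, a \emph{slot} nearer to the
root holds a cell with corner $v$ and a table whose $i$-th entry is $c$. A small
CTA can afford to keep track of one slot.
\item[The gap] The CTA must still know which entry of the table is $c$. If $M$
halts, it can infer the entry from the color of the cell. Otherwise the state
has to supply this information, which costs a factor proportional to $n$.
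\end{description}

To formalize this, put
\[
 k=8n^2,\qquad N=2n^3,\qquad d=10m+n=11n-10.
\]
We write $\lst{t_1,\ldots,t_a}$ for the list
$\ff(t_1,\ff(t_2,\ldots\ff(t_{a-1},t_a)\ldots))$, with $\lst t=t$. A
\emph{record} is a list of $d$ interpretable terms, and its \emph{content} is
the vector of their values. We read a content in two ways. It can be read as a
pair $(e,g)$ with $e\in\Z^{10m}$ and a \emph{table} $g=(g_0,\ldots,g_m)\in\Z^n$.
Its first $5m+2+n\le d$ entries can also be read as a tuple $(v,c,\ell,J)$ with
a point $v$, integers $c$ and $\ell$, and $J=(J_0,\ldots,J_m)\in\Z^n$.

\begin{definition}
A record $r$, read as $(v,c,\ell,J)$, is a \emph{header} if $\ell\in[k,k+N-1]$
and $J_i\in[1,k]$ for every color $i$ allowed at $v$. Given the header, a term
\emph{serves} the color $i$ if it is a record with content $(e,g)$, where $e$ is
a cell with corner $v$ and $g_i=c$. A \emph{body} with \emph{label} $c$ and
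\emph{length} $\ell$ is a ground term
\[
 \lst{t_0,t_1,\ldots,t_\ell,\pr(r)}
\]
such that $r$ is a header $(v,c,\ell,J)$, and $t_{J_i}$ serves $i$ for every
color $i$ allowed at $v$. The other items $t_j$ are arbitrary. The indices in
$[1,k]$ are called \emph{slots}.
\end{definition}

In a body, the item $t_j$ is at position $2^j.1$ and the header is at position
$2^{\ell+1}.1$, where powers denote repetition.

\begin{example}
Let $n=2$, and let the node $v$ not be a terminal. A body with label $c$ has
records with contents $(e,(c,c'))$ and $(e',(c'',c))$ in slots $J_0$ and $J_1$,
where both $e$ and $e'$ have the corner $v$. Suppose that a set $X$ as in
Lemma~\ref{lem:graph} is available. A CTA can then remember $J_0$ if $v\in X$,
and $J_1$ otherwise. It need not remember which case occurred, because the cell
in the remembered slot lies in $X$ exactly in the first case.
\end{example}

\begin{definition}
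The set $T_{M,n}$ contains, for each $z\in[1,n]$, $\ell\in[k,k+N-1]$, and
$I\subseteq[1,k]$, the constrained term
\[
 \ff\bigl(y,\su^z(\lst{u_0,\ldots,u_\ell,\pr(r)})\bigr)_{[\phi]}.
\]
Here $r$ and the $u_j$ with $j\in I$ are lists of $d$ variables, the other $u_j$
are variables, and all variables are distinct. Read the variables of $r$ as
$(v,c,\ell',J)$. The constraint $\phi$ is the conjunction of
\begin{itemize}
\item $y=c$, $\ell'=\bar\ell$, and $x=x$ for each variable $x$ of $r$ or of a
$u_j$ with $j\in I$, and
\item for each color $i$: if $i$ is allowed at $v$, then
$\bigvee_{j\in I}(J_i=\bar\jmath\wedge\text{$u_j$ serves $i$})$.
\end{itemize}
\end{definition}

The set $T_{M,n}$ is finite and computable from $M$ and $n$, and
\begin{equation}\label{eq:lang}
 G(T_{M,n})=\{\ff(t,\su^z(b))\mid z\in[1,n],\ t\text{ is interpretable},\
 b\text{ is a body labeled by the value of }t\}.
\end{equation}

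\begin{lemma}\label{lem:upper}
If $M$ halts, then $\mu(T_{M,n})\le20n^3$.
\end{lemma}

\begin{proof}
Let $\chi$ be the coloring given by Lemma~\ref{lem:color}, and write $\chi(e)$
for the common color of the corners of a cell $e$. We use the following states,
of which only $q_{\rm fin}$ is final.
\begin{center}
\begin{tabular}{l|p{0.62\textwidth}}
state & terms reaching it\\\hline
$q_a$ \ ($1\le a\le d$) & lists of $a$ interpretable terms\\
$q'_a$ \ ($0\le a<k+N$) & $\lst{t_{\ell-a+1},\ldots,t_\ell,\pr(r)}$, where $r$
is a header $(v,c,\ell,J)$, $a\le\ell$, and $t_{J_i}$ serves $i$ for each
allowed $i$ with $J_i>\ell-a$\\
$q_{z,j}$ \ ($0\le z\le n$, $1\le j\le k$) & $\su^z(b)$, where $b$ is a body
whose header has $J_{\chi(v)}=j$\\
$q_{\rm fin}$ & the terms in $G(T_{M,n})$\\
$q_{\rm sink}$ & all other terms
\end{tabular}
\end{center}
The rules are as follows.
\begin{itemize}
\item $f(q_1,\ldots,q_1)\to q_1$ for $f\in\cG$, and $\ff(q_1,q_a)\to q_{a+1}$
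for $a<d$.
\item $\pr(q_d)$ goes to $q'_0$ if the record at position $1$ is a header.
\item For any state $q$, the rules for $\ff(q,q'_a)$ read the header
$(v,c,\ell,J)$ at position $2^{a+1}.1$. If $\ell=a$, the target is $q_{0,j}$
with $j=J_{\chi(v)}$. If $\ell>a$, the target is $q'_{a+1}$, provided that the
first argument serves every allowed color $i$ with $J_i=\ell-a$. For $q=q_d$,
this is tested on the record at position $1$. For $q\ne q_d$, it says that there
is no such color, and the first argument is not read.
\item $\su(q_{z,j})\to q_{z+1,j}$ for $z<n$.
\item For $z\ge1$, $\ff(q_1,q_{z,j})$ goes to $q_{\rm fin}$ if
$\pv1=g_{\chi(e)}$, where $(e,g)$ is the content of the record at position
$2.1^z.2^j.1$.
\item Every left-hand side goes to $q_{\rm sink}$ if no rule above applies.
\end{itemize}
All tests are definable, so they can be written as constraints on the entries
that they read. For each left-hand side they are exclusive and exhaustive. Thus
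the CTA is deterministic and complete.

The table follows by induction on terms. For $q_{\rm fin}$, note that $\chi(v)$
is allowed at $v$. In a term reaching $q_{z,j}$, slot $j$ therefore holds a
record $(e,g)$ serving $\chi(v)$, and $g_{\chi(e)}=g_{\chi(v)}=c$. The table
also shows that each rule reads only interpretable positions, so the CTA is
constraint-complete. Its number of states is
\[
 d+(k+N)+(n+1)k+2=10n^3+16n^2+11n-8\le20n^3.\qedhere
\]
\end{proof}

The next lemma assumes neither determinism nor completeness, and it allows
constraints of any size and depth.

\begin{lemma}\label{lem:lower}
If $M$ does not halt, then every constraint-complete CTA recognizing
$G(T_{M,n})$ has at least $2n^4$ states.
\end{lemma}

\begin{proof}
Suppose that $\cA$ is such a CTA with fewer than $2n^4=nN$ states. Let $K\ge1$
bound the lengths of the positions in its constraints.

\smallskip\noindent\emph{Step 1: what a state allows the root to read.}
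A \emph{test term} with \emph{exponent} $z\in[1,n]$ is a term $w=\su^z(b)$,
where $b$ is a body of the following kind: its header consists of numerals, some
slots hold records of numerals, and all other items, including $t_0$, are
$\Omega_K$. Let $\Idx(w)$ consist of the slots holding records and of the number
$\ell+1$, where $\ell$ is the length of $b$. Every interpretable position of $w$
of length at most $K$ has the form
\begin{equation}\label{eq:pos}
 1^z.2^j.1.\pi\qquad\text{with }j\in\Idx(w).
\end{equation}
Since $j\ge1$, such a position determines both $z$ and $j$.

For a state $q$, let $R(q)$ be the set of positions $\pi$ such that $\pv{2.\pi}$
occurs in a rule with left-hand side $\ff(q',q)$, where $q'$ is reached by some
term. By constraint-completeness, all positions in $R(q)$ are interpretable in
every term that reaches $q$.

Call $q$ \emph{blind} if $R(q)=\emptyset$ and some test term reaches $q$. Let
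$Q_z$ be the set of states $q$ with $R(q)\ne\emptyset$ that are reached by a
test term with exponent $z$. By~\eqref{eq:pos}, the sets $Q_1,\ldots,Q_n$ are
disjoint. Fix $z$ with $|Q_z|<N$. For $q\in Q_z$, let $\Idx(q)$ be the nonempty
set of the numbers $j$ that the positions in $R(q)$ determine
through~\eqref{eq:pos}. Then $\Idx(q)\subseteq\Idx(w)$ for every test term $w$
that reaches $q$.

\smallskip\noindent\emph{Step 2: restricting the root to one slot.}
Each set $\Idx(q)$ contains at most one number greater than $k$. As there are
$N$ possible lengths, we can fix $\ell\in[k,k+N-1]$ such that
$\ell+1\notin\Idx(q)$ for all $q\in Q_z$.

For a slot $j$, put $P_j=\{q\in Q_z\mid\Idx(q)=\{j\}\}$. Fewer than $2N/n=4n^2$
slots have $|P_j|\ge n/2$. Choose a set $V$ of $4n^2$ slots with $|P_j|<n/2$.
For each $q\in Q_z$ with $\Idx(q)\subseteq V$ and $|\Idx(q)|\ge2$, join two
elements of $\Idx(q)$ by an edge. The resulting graph on $V$ has fewer than
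$2n^3$ edges, and
\[
 \frac{(4n^2)^2}{4n^2+4n^3}=\frac{4n^2}{n+1}\ge2n.
\]
By Tur\'an's theorem, it has an independent set $D$ of exactly $2n$ slots. We
obtain the following property.
\begin{itemize}
\item[($*$)] Let $w$ be a test term with exponent $z$ and
$\Idx(w)\subseteq D\cup\{\ell+1\}$. Then every state reached by $w$ is blind or
belongs to $P_j$ for some $j\in D\cap\Idx(w)$.
\end{itemize}

\smallskip\noindent\emph{Step 3: short lists of labels.}
Write $\Acc(q,w,c)$ if there is a rule $\ff(q',q)\xrightarrow{\phi}q''$ such
that $q''$ is final, $\bar c$ reaches $q'$, and $\phi$ holds for
$\ff(\bar c,w)$. This depends on $w$ only through its subterms at positions in
$R(q)$. By~\eqref{eq:lang}, a test term $w$ whose body has label $c$ satisfies
both of the following:
\begin{itemize}
\item[(a)] $\Acc(q,w,c)$ holds for some state $q$ reached by $w$, and
\item[(b)] if $w$ reaches $q$ and $\Acc(q,w,c')$ holds, then $c'=c$.
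\end{itemize}
For a blind state $q$, the statement $\Acc(q,w,c)$ does not depend on $w$, and
by~(b) it holds for at most one $c$. Fix a set $\Lambda$ of $n^2$ integers that
avoids these finitely many values.

For $q\in P_j$ and $\beta\in\Z^d$, write $\Acc(q,\beta,c)$ for $\Acc(q,w,c)$,
where $w$ is any term that has, at position $1^z.2^j.1$, the record of numerals
with content $\beta$. For fixed $q$ and $c$, this is a definable condition on
$\beta$. Indeed, it is a disjunction over a fixed finite set of rules, and the
position $1^a$ exists in a numeral $\bar x$ iff $|x|\ge a$, its value being
$x-a$ or $x+a$ according to the sign of $x$. For $j\in D$, define
\[
 L_j(\beta)=\{c\in\Lambda\mid\text{for some $q\in P_j$, $c$ is the only element
 of $\Lambda$ with $\Acc(q,\beta,c)$}\}.
\]
For fixed $j$ and $c$, the condition $c\in L_j(\beta)$ is definable. Moreover,
\begin{equation}\label{eq:list}
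 |L_j(\beta)|\le|P_j|<n/2\qquad\text{for all $j\in D$ and $\beta\in\Z^d$}.
\end{equation}

\smallskip\noindent\emph{Step 4: extracting a coloring.}
Let $v$ be a point, $c\in\Lambda$, and $i$ a color. Call a slot $j\in D$
\emph{good} for $(v,c,i)$ if $c\in L_j(e,g)$ for all cells $e$ with corner $v$
and all tables $g$ with $g_i=c$. Say that $c$ \emph{supports} $i$ at $v$ if more
than $n$ slots are good for $(v,c,i)$. We claim that, at every point $v$, every
$c\in\Lambda$ supports some allowed color.

Suppose not. Then, for each allowed color $i$, at least $n$ slots of $D$ are not
good for $(v,c,i)$. There are at most $n$ allowed colors, so we can choose such
slots $J_i$ pairwise distinct. For each allowed $i$, choose a cell $e^i$ with
corner $v$ and a table $g^i$ with $g^i_i=c$ such that
$c\notin L_{J_i}(e^i,g^i)$. Form the test term $w$ with exponent $z$ and header
$(v,c,\ell,J)$, with zeros in the unspecified entries, that has the record
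$(e^i,g^i)$ in slot $J_i$ for each allowed $i$ and $\Omega_K$ elsewhere.

By~(a), $w$ reaches a state $q$ with $\Acc(q,w,c)$. This state is not blind,
because $c\in\Lambda$. By~($*$), it belongs to $P_{J_i}$ for some allowed $i$.
By~(b), $c$ is the only integer with $\Acc(q,(e^i,g^i),c)$. Thus
$c\in L_{J_i}(e^i,g^i)$, a contradiction. This proves the claim.

Since $|\Lambda|=n^2$, at each point $v$ some allowed color is supported by at
least $n$ elements of $\Lambda$. Let $\chi(v)$ be the least such color. Being
good is a first-order condition on $v$, and $D$ and $\Lambda$ are finite. Hence
$\chi$ is a definable coloring.

\smallskip\noindent\emph{Step 5: finding a long list.}
By Lemma~\ref{lem:color}, some cell $e$ has corners $v^0,\ldots,v^m$ with
$\chi(v^i)=i$. For each of the $n$ colors $i$, at least $n$ elements of
$\Lambda$ support $i$ at $v^i$. We can therefore choose pairwise distinct
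$c_0,\ldots,c_m\in\Lambda$ such that $c_i$ supports $i$ at $v^i$. There are more
than $n^2$ pairs $(i,j)$ such that $j$ is good for $(v^i,c_i,i)$. As $|D|=2n$,
some slot $j$ occurs in more than $n/2$ of these pairs. Take the table
$g=(c_0,\ldots,c_m)$. For each such pair $(i,j)$ we have $c_i\in L_j(e,g)$.
Thus $|L_j(e,g)|>n/2$, contradicting~\eqref{eq:list}.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{th:main}
Over $\Sint$ and over $\SPr$, with the single uninterpreted symbol $\ff$, the
following hold for finite sets $T$ of constrained terms.
\begin{enumerate}
\item There is a constant $B$ such that it is undecidable whether $\mu(T)\le B$.
It is also undecidable whether some constraint-complete CTA with at most $B$
states recognizes $G(T)$.
\item Let $\rho$ be any function with $\rho(x)=o(x^{4/3})$. No algorithm
computes, for every $T$, a constraint-complete CTA that recognizes $G(T)$ and
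has at most $\rho(\mu(T))$ states, even if the CTA may be nondeterministic and
incomplete.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $n=11$ and $B=20n^3$, so that $B<2n^4$. By Lemmas~\ref{lem:upper}
and~\ref{lem:lower}, each of the two properties holds for $T_{M,n}$ iff $M$
halts.

(2) We have $\max_{x\le20n^3}\rho(x)=o(n^4)$. Fix $n\ge2$ such that this maximum
is less than $2n^4$, and run the supposed algorithm on $T_{M,n}$. If $M$ halts,
the output has fewer than $2n^4$ states by Lemma~\ref{lem:upper}. Otherwise, it
has at least $2n^4$ states by Lemma~\ref{lem:lower}. Counting the states would
thus decide whether $M$ halts.
\end{proof}

%------------------------------------------------------------------------------
\section{Conclusion}

We have shown a limit to improving the construction of Nishida, Sakai, and
Nakano over two standard integer structures. A construction can avoid every
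inaccessible state and every unused rule. If it gives up
constraint-completeness, it can also return a deterministic and complete CTA
with the fewest states. If it keeps constraint-completeness, it cannot guarantee
$o(\mu(T)^{4/3})$ states, and in particular it cannot stay within a constant
factor of the optimum, however long it runs.

Our bounds concern the number of states, and not the size of the constraints.
We do not claim that the exponent $4/3$ is optimal. It remains open whether some
algorithm always returns a constraint-complete CTA whose number of states is
polynomial in $\mu(T)$.

%------------------------------------------------------------------------------
\end{document}
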